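\documentclass[onecolumn,amsmath,amssymb]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\s{\sigma}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cav{\mathrm{cav}}
\def\Bin{\mathrm{Bin}}
\def\one{\mathbf{1}}
\def\dH{d_{\mathrm H}}

\begin{document}

\title{Time horizon of dynamic message-passing on sparse random networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time up to which the dynamic cavity equations hold for an arbitrary evolution law is determined to leading order. The setting is synchronous dynamics with independent initial spins on an Erd\H{o}s--R\'enyi network with $N$ vertices, fixed mean connectivity $c>1$ and any connectivity symmetry. The usual tree argument covers times with $c^t\ll\sqrt N$. It is shown that for every local $q$-state law, fixed before the network is drawn, the mean square error of the single-site probabilities is at most $C(\log qN)^{34}c^t/N$. For fixed $q$ this doubles the time. The proof combines \textit{(a)} an inequality that decouples two light cones even when they share polynomially many vertices, and \textit{(b)} the fact that a link carries only a pair of spin histories. Examples show that the horizon is sharp. For a binary law with an $N$-dependent initial condition, the Markov closures of every order $n\ge1$ make an error of order one once $c^t\ge 6N$. On symmetric networks, for each $\delta>0$, one fixed six-state law defeats the unclosed equations by time $(1+\delta)\log_c N$.
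\end{abstract}

\maketitle

\section{Introduction}

Kinetic spin models on sparse random networks describe diluted magnets, neural and genetic networks, and the spread of infections and opinions. The dynamic cavity method reduces their evolution to equations for messages, which are functions of the histories of two neighbouring spins \cite{Hatchett,Neri,Kanoria}. Del Ferraro and Aurell \cite{DFA} obtained these equations as belief propagation (BP) on an expanded graph, and closed them by projecting the messages on Markov processes of order $n$. Their scheme is meant for transients and for any Markov evolution law. They tested it on Erd\H{o}s--R\'enyi networks of tunable symmetry, and expected it to improve as $n$ grows. Later methods compress the same messages by matrix products \cite{Barthel,Crotti}. As they are refined, all these schemes approach the unclosed cavity equations. How far they can be improved therefore depends on how long the unclosed equations describe a finite network.

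The guarantee available for a general law goes back to Derrida, Gardner and Zippelius \cite{DGZ}. With $N$ vertices and mean connectivity $c$, a spin at time $t$ depends on a light cone of about $c^t$ vertices, and this cone is a tree as long as $c^t\ll\sqrt N$. Rigorous limit theorems for general dynamics at fixed times also rest on the local tree structure \cite{LRW1,LRW2}. Longer times have been reached for particular laws, such as epidemics \cite{Barbour}. Beyond $t=\frac12\log_cN$, however, the cone contains about $c^{2t}/N$ loops, and a general law need not damp the effect of even one of them. We know of no earlier bound that holds for all laws in this range.

Here we show that the loops are harmless for twice as long. Take any local synchronous law with $q$ states, fixed before the network is drawn, and independent initial spins. The true and the cavity probabilities of any event in the history of a spin then satisfy
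\begin{equation}
\E\big[(P_i-P_i^{\cav})^2\big]\le C\,(\log qN)^{34}\,\frac{c^t}{N},
\end{equation}
where $C$ depends only on $c>1$. The same quantity bounds the finite-size correction to ensemble averages (Theorem~\ref{thm:main}). We then show that one cannot go further. For a binary spreading law with a small initial density, depending on $t$ or $N$, the correction $c^t/N$ is attained, and the closures of \cite{DFA} fail at every order $n\ge1$ once $c^t\ge6N$ (Theorem~\ref{thm:binary}). On symmetric networks the horizon $\log_cN$ is sharp even for laws and initial conditions that depend on neither $N$ nor time (Theorem~\ref{thm:fixed}).

The reason is visible in the expanded graph of \cite{DFA}. A branch of the cone meets the rest of the system in a single variable, a pair of histories, which holds only $O(t\log q)$ bits. To notice a loop, two branches must find out through this variable that they overlap. This is a form of the set disjointness problem, and we borrow from its theory the use of product events and of the Hellinger distance \cite{BJKS,Braverman,Braun}. The closest analogue we know is the streaming switching lemma \cite{Jaeger,Dinur}, by which an observer with little memory misses repetitions in a random sequence far beyond the birthday bound. In our problem the repeated objects are pieces of the network, and they determine what else is sampled. We deal with this by an estimate for adaptive explorations in the spirit of Shearer's inequality \cite{Shearer} and of the revealment theorem \cite{Schramm}.

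\section{The dynamic cavity equations on a finite network}
\label{sec:model}

Fix $c>1$. Each of the $N$ vertices carries a field $h_i$, and each unordered pair of vertices carries a mark. The mark of $\{i,j\}$, written $J_{ij}$ when read from $i$, says which of the arrows $i\to j$ and $j\to i$ are present and gives their couplings. These variables are independent and take finitely many values. All $h_i$ have one common law and all $J_{ij}$, $i\neq j$, have another, under which a given arrow has probability $p=c/N$. This includes the ensemble of \cite{Hatchett,DFA} for every value of its symmetry parameter $\epsilon\in[0,1]$. We put $\partial i=\{j:j\to i\}$.

Spins take $q\ge2$ values and are updated synchronously. The history $X_i=(\s_i^0,\dots,\s_i^s)$ of spin $i$ has the weight
\begin{equation}
\Phi_i(X_i|X_{\partial i})=P_0(\s_i^0|h_i)\prod_{r=1}^{s}
w^r\big(\s_i^r\,\big|\,h_i,\s_i^{r-1},\{(J_{ij},\s_j^{r-1})\}_{j\in\partial i}\big),
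\label{eq:law}
\end{equation}
where the braces denote a multiset. The joint law of the histories is $\prod_i\Phi_i$, and $P_i$ is its marginal at $i$ on the given network. The probabilities $P_0$ and $w^r$ are arbitrary. They may depend on $N$ and may vanish, but they see the network only through the arguments shown.

With messages normalized as conditional probabilities, the BP update and output equations are
\begin{align}
m_{i\to j}(X_i|X_j)&=\sum_{\{X_k\}}\Phi_i(X_i|X_{\partial i})\prod_{k\in\partial i\setminus j}m_{k\to i}(X_k|X_i),\label{eq:update}\\
P_i^{\cav}(X_i)&=\sum_{\{X_k\}}\Phi_i(X_i|X_{\partial i})\prod_{k\in\partial i}m_{k\to i}(X_k|X_i).\label{eq:output}
\end{align}
The histories $X_j$ and $X_k$ are one step shorter than $X_i$, so the equations are solved by induction in time. Unrolling them shows that $P_i^{\cav}$ is the law of the root history on the tree of non-backtracking walks $i=x_0\leftarrow x_1\leftarrow x_2\leftarrow\cdots$, with independent thermal noise at every node.

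The ensemble-averaged equations \cite{Hatchett,Neri} describe the Poisson tree. There each node has a Poisson$(c)$ number of children, and the link marks are drawn conditionally on an arrow from child to parent. We write $\mu_t$ for the law of the root history up to time $t$, averaged over this tree.

The closure of order $n\ge1$ replaces $m_{i\to j}$ by a Markov process with time-dependent kernels $T_{i\to j}$. Let $i$ follow \eqref{eq:law}, let each $k\in\partial i\setminus j$ follow $T_{k\to i}$, and let $X_j$ be uniform. Then $T_{i\to j}$ at time $s$ is the conditional law of $\s_i^s$ given the previous $n$ values of $(\s_i,\s_j)$. The output $P_i^{(n)}$ is \eqref{eq:output} with these messages. This is the scheme that \cite{DFA} gives for $n=1$ and outlines for $n>1$. If $n\ge t$ nothing is forgotten, and $P_i^{(n)}=P_i^{\cav}$ up to time $t$.

Below, $C$ and $\kappa$ are positive constants that depend only on $c$ and may change from line to line. In Secs.~\ref{sec:cones} and \ref{sec:output} we set $L=\log(qN)$ and assume
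\begin{equation}
L\ge C,\qquad L^{34}c^t\le N ,
\label{eq:range}
\end{equation}
since otherwise Theorem~\ref{thm:main} is trivial. In particular $t\le CL$.

\section{Decoupling of two overlapping light cones}
\label{sec:cones}

In this section the vertex set $V$ has between $N/2$ and $N$ elements, still with $p=c/N$. The fields are replaced by arbitrary i.i.d.\ vertex marks with finitely many values, and $\omega$ denotes all vertex and pair marks. The \emph{cone} of depth $s$ of a list of roots is the marked subgraph induced by the vertices that reach a root along at most $s$ arrows. A \emph{cone function} takes values in $[0,1]$ and depends only on the rooted cone up to isomorphism.

\begin{proposition}\label{prop:cones}
Let $s\le t$. Let $f$ be a cone function of depth $s$ of a uniform list of at most $L^7$ distinct roots, and let $g$ be one of a second such list. The two lists and $\omega$ are independent, and both functions are evaluated on the same $\omega$. Then
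\begin{equation}
\E[fg]\ge(1-\eta_s)\,\E f\,\E g-3e^{-L^3},\qquad \eta_s=CL^{33}c^s/N .
\label{eq:cones}
\end{equation}
\end{proposition}

The main error in \eqref{eq:cones} is relative, which will allow us to sum it over all histories. The proof occupies the rest of the section.

\subsection{Exploration in layers of fixed size}

We enclose a cone in a set whose size carries no information. Put $M_0=\lceil L^7\rceil$ and $M_{r+1}=\lceil(1+1/L)cM_r\rceil$. By \eqref{eq:range}, $M_r\le CL^7c^r$ for $r\le s$, and $\sum_{r\le s}M_r\le N/4$.

The layer $\Lambda_0$ is a uniform ordered list of $M_0$ distinct vertices, beginning with the roots. Given $\Lambda_0,\dots,\Lambda_r$ with $r<s$, let $V_r$ be the set of remaining vertices, of size $N_r\ge N/4$. For $y\in V_r$ consider the set $\beta_y=\{x\in\Lambda_r:y\to x\}$, and let $\nu_r$ count the $y$ for which it is not empty. If $\nu_r\le M_{r+1}$, the layer $\Lambda_{r+1}$ consists of these vertices, padded to size $M_{r+1}$ with uniformly chosen other vertices of $V_r$. Otherwise it is a uniform subset of them of size $M_{r+1}$.

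Write $\Lambda=(\Lambda_0,\dots,\Lambda_s)$ and $U=\bigcup_r\Lambda_r$. A mark \emph{touches} $U$ if its vertex, or an end of its pair, lies in $U$. For each value $\lambda$, the probability $\PP(\Lambda=\lambda|\omega)$ depends only on the marks that touch the corresponding set $U$. By permutation symmetry $\Lambda$ is uniform, and it stays uniform under any weighting of $(\omega,\Lambda)$ that is invariant under relabelling.

Each step examines new pairs. Hence $\nu_r$ has the binomial law $\Bin(N_r,a_r)$ with $a_r=1-(1-p)^{M_r}$. Its mean $\bar\nu_r$ lies between $cM_r/8$ and $cM_r$, and so
\begin{equation}
\theta_r:=\bar\nu_r/M_{r+1}\le1-\frac1{2L}.
\label{eq:theta}
\end{equation}
Call the exploration \emph{regular} if $|\nu_r-\bar\nu_r|\le L^2\bar\nu_r^{1/2}$ for all $r<s$. By Chernoff's bound this fails with probability at most $e^{-L^4/4}$. Since $M_{r+1}\ge4L^6$, a regular exploration has $\nu_r\le M_{r+1}$ throughout, and then $U$ contains the cone.

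Given $\Lambda=\lambda$ the marks are dependent, and we compare them with a simpler law $\PP^*$. Under $\PP^*$, for each $r<s$, there is no arrow from $V_{r+1}$ to $\Lambda_r$. The sets $\beta_y$ with $y\in\Lambda_{r+1}$, which we call \emph{blocks}, are independent. Each is non-empty with probability $\theta_r$, and then has its a priori law conditioned on being non-empty. Given the presence or absence of all these arrows, the marks are independent with their a priori conditional laws.

At step $r$, with $M=M_{r+1}$ and $\nu=\nu_r$, a given padding has probability $1/\binom{N_r-\nu}{M-\nu}$, while a given layer has unconditional probability $1/\binom{N_r}{M}$. The ratio of the two is $\binom{N_r}{\nu}/\binom{M}{\nu}$. Bayes' rule therefore gives, on the support of $\PP^*$,
\begin{equation}
\frac{\PP(\omega|\lambda)}{\PP^*(\omega)}=\prod_{r<s}\frac{\Bin(N_r,a_r)\{\nu_r\}}{\Bin(M_{r+1},\theta_r)\{\nu_r\}} .
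\label{eq:ratio}
\end{equation}
The method of types, with relative entropy bounded by $\chi^2$, shows that
$\Bin(M,\theta)\{\nu\}\ge(M+1)^{-1}\exp[-(\nu-M\theta)^2/(M\theta(1-\theta))]$.
On regular configurations each factor of \eqref{eq:ratio} is thus at most $(N+1)e^{2L^5}$. In the other direction, $\Bin(N_r,a_r)$ is the mixture of the laws $\Bin(m,\theta_r)$ with $m\sim\Bin(N_r,M_{r+1}/N_r)$. The most likely $m$ is $M_{r+1}$, so each factor is at least $1/(N+1)$. In summary,
\begin{equation}
\PP(\omega|\lambda)\,\one_{\rm regular}\le e^{CL^6}\,\PP^*(\omega),\qquad
\PP^*(\omega)\le e^{CL^2}\,\PP(\omega|\lambda).
\label{eq:compare}
\end{equation}

Call $\omega$ \emph{dense} if, for some $r\le s$, some vertex reaches more than $L^8c^r$ vertices along at most $r$ arrows. The number of vertices at distance $r$ from a given one is dominated by generation $Z_r$ of a branching process with $\Bin(N,p)$ offspring. This satisfies $\E e^{xZ_{r+1}}\le\E e^{c(e^x-1)Z_r}$, and $e^x-1\le x(1+x)$ for $0\le x\le1$. If $\kappa$ is small, $j\le r$ iterations therefore take $x=\kappa c^{-r}$ to at most $2\kappa c^{j-r}$, so that $\E\exp(\kappa Z_r/c^r)\le e$. A union bound gives $\PP(\text{dense})\le e^{-\kappa L^8}$. By symmetry this event is independent of $\Lambda$, and \eqref{eq:compare} yields
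\begin{equation}
\PP^*(\text{dense})\le e^{-\kappa L^8}.
\label{eq:dense}
\end{equation}

\subsection{What a second exploration can see}

Keep $\lambda$ fixed, and run on $\omega$ a second exploration $\Lambda'$, with union $U'$ and with its own random choices. Call the elements of $\Lambda'_0$ and the padding vertices \emph{sources}. Given $\omega$, a vertex is a source of layer $r$ with probability at most $4M_r/N$. Every $x\in U'$ reaches a source of some layer $r$ along at most $s-r$ arrows. If $\omega$ is not dense, then for every vertex $x$
\begin{equation}
\PP(x\in U'|\omega)\le\sum_{r\le s}\frac{4M_r}{N}\,L^8c^{s-r}\le CL^{16}\frac{c^s}N .
\label{eq:reveal}
\end{equation}

Under $\PP^*$, $\omega$ is a function of at most $N^2$ independent coordinates $z_e$: the blocks, the vertex marks, and one variable for each pair. For $x\in\Lambda_r$ and $y\in\Lambda_{r+1}$ this variable consists of two candidate marks, drawn conditionally on the presence and on the absence of $y\to x$, and $\beta_y$ selects one of them. For any other pair it is the mark itself. The \emph{support} of a vertex or pair coordinate is that vertex or pair. The support of the block of $y$ is $\{y\}\cup\beta_y$.

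The \emph{record} $R$ consists of $\Lambda'$ and of all coordinates whose support meets $U'$, with their values. It determines every mark that touches $U'$, because an unrecorded block contains no element of $U'$. The coordinates compatible with a given record form a product set, and the probability of the recorded $\Lambda'$ is constant on this set. Hence \emph{the coordinates remain independent given the record}.

For two laws we write $\dH(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Its square is at most twice the total variation distance.

\begin{lemma}\label{lem:record}
Let $Q$ be a law of $\omega$ with $Q\le e^K\PP^*$, where $K=CL^6$. The laws of the record under $Q$ and under $\PP^*$ satisfy $\dH^2\le CL^{33}c^s/N$.
\end{lemma}

\begin{proof}
We regard $Q$ as the law of the coordinates with density $D=Q/\PP^*$, and switch this density on gradually. For a set $S$ of coordinates put $D_S=\E^*[D|z_S]\le e^K$. Let $\E_\tau$ denote the following expectation: $S$ contains each coordinate independently with probability $\tau$, then $z$ is drawn from $D_S\PP^*$, and then $\Lambda'$ is run. Thus $\tau=0$ gives $\PP^*$ and $\tau=1$ gives $Q$. Given $S$ and $z_S$, the other coordinates have their law under $\PP^*$.

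For $e\notin S$ let $d_e=D_{S\cup\{e\}}/D_S$, which has mean one given $z_S$. Put $\psi(x)=x\log x-x+1\ge0$ and $\mathcal H(\tau)=\E_\tau\log D_S$, so that $\mathcal H(0)=0$ and $\mathcal H(1)\le K$. Differentiating the weights of $S$ gives, for any function $\varphi$ of the record,
\begin{equation}
(1-\tau)\frac{d}{d\tau}\E_\tau\varphi=\E_\tau\Big[\varphi\sum_{e\notin S}(d_e-1)\Big],\qquad
(1-\tau)\mathcal H'(\tau)=\E_\tau\sum_{e\notin S}\psi(d_e).
\label{eq:derivative}
\end{equation}

\emph{One coordinate.} Fix $S$ and $e\notin S$, and write $\E_S$ for $\E_\tau[\,\cdot\,|S]$. Let $k\in\{1,2\}$, and let $u(z_S,z_e)$ have mean zero in $z_e$ and satisfy $D_S|u|^k\le4e^K$. We claim that $\hat u=\E_S[u|z_S,R]$ obeys
\begin{equation}
\E_S|\hat u|^k\le\rho\,\E_S|u|^k+e^{-L^7},\qquad \rho=CL^{26}c^s/N .
\label{eq:single}
\end{equation}
Let $I(b)$ indicate that the support of coordinate $e$, at the value $b$, meets $U'$. If $e$ is recorded then $\hat u=u$. If $e$ is an unrecorded vertex or pair then $\hat u=0$. If $e$ is an unrecorded block, its conditional law is its prior restricted to $\{I=0\}$. This set contains the empty block, so it has probability at least $1/(2L)$ by \eqref{eq:theta}. Since $u$ has mean zero, its integrals over $\{I=0\}$ and $\{I=1\}$ are opposite. In all cases, therefore,
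\[
|\hat u|^k\le|u(z_S,z_e)|^kI(z_e)+(2L)^k\,\E_b\big[|u(z_S,b)|^kI(b)\big],
\]
where $b$ is an independent copy of $z_e$. Now average over $\Lambda'$ at fixed $z$ and $b$. Suppose that $\omega$ is not dense and that $b$, if it is a block, has at most $cL^8$ elements. Both supports then have at most $1+cL^8$ vertices, and by \eqref{eq:reveal} each indicator has mean at most $CL^{24}c^s/N$. The other cases have probability at most $2\PP^*(\text{dense})$ under $\PP^*$. By \eqref{eq:dense} they contribute at most $CL^2e^{K-\kappa L^8}\le e^{-L^7}$. This proves \eqref{eq:single}.

\emph{All coordinates.} Write $d_e-1=u_e+v_e$, where $u_e$ and $v_e$ are $(d_e-1)\one_{d_e\le2}$ and $(d_e-1)\one_{d_e>2}$ minus their means in $z_e$. We have $(x-1)^2\le3\psi(x)$ on $[0,2]$ and $x-1\le3\psi(x)$ on $[2,\infty)$. Hence
\[
\E_Su_e^2\le3\E_S\psi(d_e),\qquad \E_S|v_e|\le6\E_S\psi(d_e).
\]
Also $D_Su_e^2\le4e^K$ and $D_S|v_e|\le D_{S\cup\{e\}}+D_S\le2e^K$, so \eqref{eq:single} applies to both. The $\hat u_e$ are orthogonal. Indeed, independence given the record shows that $\E_S[\hat u_e\hat u_{e'}]=\E_S[u_eu_{e'}]=0$ for $e\ne e'$.

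Let $|\varphi|\le1$ and $\tau\le\tau_0:=1-N^{-4}$. In \eqref{eq:derivative} we may replace $d_e-1$ by $\hat u_e+\hat v_e$. We apply the Cauchy--Schwarz inequality to $\sum_e\hat u_e$ and the triangle inequality to $\sum_e\hat v_e$. Since $N^2e^{-L^7}\le\rho(1-\tau)$, the result is
\[
\Big|\frac{d}{d\tau}\E_\tau\varphi\Big|\le\Big(\E_\tau\varphi^2\cdot\frac{3\rho(\mathcal H'+1)}{1-\tau}\Big)^{1/2}+6\rho(\mathcal H'+1).
\]
On $[0,\tau_0]$ the integral of $\mathcal H'+1$ is at most $K+1$, and that of $1/(1-\tau)$ is at most $4L$. With $\gamma=12\rho L(K+1)\le CL^{33}c^s/N$ and $\Gamma=\max_{\tau\le\tau_0}\E_\tau\varphi^2$, we get
\begin{equation}
|\E_\tau\varphi-\E_0\varphi|\le\sqrt{\gamma\Gamma}+\gamma\qquad(\tau\le\tau_0).
\label{eq:test}
\end{equation}
Applying this to $\varphi^2$, and using $\varphi^4\le\varphi^2$, gives $\Gamma\le\E_0\varphi^2+\sqrt{\gamma\Gamma}+\gamma$. Thus $\Gamma\le2\E_0\varphi^2+3\gamma$.

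Finally let $\pi$ and $\pi'$ be the laws of the record at $\tau=0$ and $\tau=\tau_0$, and choose $\varphi=(\pi'-\pi)/(\pi'+\pi)$. At $\tau=\tau_0$ the left side of \eqref{eq:test} is $\Delta=\sum(\pi'-\pi)^2/(\pi'+\pi)$, and $\E_0\varphi^2\le\Delta$. Hence $\Delta\le\sqrt{\gamma(2\Delta+3\gamma)}+\gamma$, which forces $\dH(\pi,\pi')^2\le\Delta\le5\gamma$. At $\tau_0$ the set $S$ contains every coordinate except with probability at most $N^{-2}$. So $\pi'$ is within $N^{-2}$ in total variation of the law under $Q$, and the lemma follows.
\end{proof}

\subsection{Conditioning on the overlap}

We now prove Proposition~\ref{prop:cones}. We may assume that $\E f$ and $\E g$ exceed $2e^{-L^3}$. Explore the two cones by $\Lambda$ and $\Lambda'$, independently given $\omega$. Let $\tilde f$ and $\tilde g$ be $f$ and $g$ multiplied by the indicators that their own explorations are regular. Their means exceed $e^{-L^3}$.

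Let $O$ consist of $\Lambda$, $\Lambda'$ and the marks that touch both $U$ and $U'$. The joint weight is $\PP(\omega)\PP(\lambda|\omega)\PP(\lambda'|\omega)$, and its first factor is a product over the marks. Given $O$, the second factor and $\tilde f$ depend only on marks that touch $U$ alone, while the third factor and $\tilde g$ depend only on marks that touch $U'$ alone. Thus $\tilde f$ and $\tilde g$ are independent given $O$. In terms of the densities $F=\E[\tilde f|O]/\E\tilde f$ and $G=\E[\tilde g|O]/\E\tilde g$,
\begin{equation}
\frac{\E[\tilde f\tilde g]}{\E\tilde f\,\E\tilde g}=\E[FG]\ge\big(\E\sqrt{FG}\big)^2
=\Big(1-\tfrac12\E\big(\sqrt F-\sqrt G\big)^2\Big)^2\ge1-\E\big(\sqrt F-\sqrt G\big)^2 .
\label{eq:hellinger}
\end{equation}

The quantity $\E(\sqrt F-1)^2$ is $\dH^2$ between the laws of $O$ with and without the weight $\tilde f$. Under both laws $\Lambda$ is uniform, so it suffices to bound the distance at fixed $\lambda$. Then $O$ is a function of the record. Weight $\PP(\cdot|\lambda)$ either by $\tilde f$ or by the indicator of regularity, and normalize. By \eqref{eq:compare} both resulting laws satisfy the hypothesis of Lemma~\ref{lem:record}. The second is within $e^{-L^4/4}$ of $\PP(\cdot|\lambda)$ in total variation. The triangle inequality gives $\E(\sqrt F-1)^2\le CL^{33}c^s/N$.

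Exchanging the two explorations gives the same bound for $G$. The right side of \eqref{eq:hellinger} is therefore at least $1-\eta_s$. Since $fg\ge\tilde f\tilde g$ and $\E\tilde f\,\E\tilde g\ge\E f\,\E g-2e^{-L^4/4}$, this proves \eqref{eq:cones}. \qed

\section{Accuracy of the BP output equations}
\label{sec:output}

We first place the true dynamics and the cavity solution on one tree. Its nodes are the self-avoiding walks $i=x_0\leftarrow x_1\leftarrow\dots\leftarrow x_r$ with $r\le t$, and they inherit the fields and link marks of the network. A node at depth $r$ is run up to time $t-r$. Its inputs are its children and, if the link is reciprocal, its parent.

The initial spin and the updates of a vertex can be generated from a noise variable $\xi$ with finitely many values. We use two kinds of noise. \emph{Shared} noise is drawn once for each vertex of the network, counts as part of its mark, and is copied to all nodes that end at this vertex. \emph{Fresh} noise is drawn independently for each node.

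Let $\mathcal E$ be the event that some non-backtracking walk of length at most $t$ from $i$, against the arrows, revisits a vertex. If the first revisit is at step $r$, the walk has used $r$ distinct pairs and $r-1$ free vertices. Hence
\begin{equation}
\PP(\mathcal E)\le\sum_{r\le t}rN^{r-1}p^r\le CLc^t/N.
\label{eq:saw}
\end{equation}
Outside $\mathcal E$ our tree is the tree of non-backtracking walks, although different walks may still meet many times. With fresh noise the root history then has the law $P_i^{\cav}$. With shared noise every node reproduces the true history of its end vertex, by induction in time, and the root history has the law $P_i$.

We run two replicas at once, with independent noises, each of either kind. A history now means a history of the pair. On the Poisson tree the two kinds of noise coincide.

Call a conditional law $m(X|Y)$ \emph{causal} if the law of $X$ up to any time $r$ depends only on $Y$ before time $r$. Averages of causal laws are causal. If each of several histories has a causal law given the others, the product of these laws is a probability distribution, since it can be sampled one time step after another.

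Consider the tree of depth $s$ at a vertex $x$. Give the root an external parent with link mark $J$ and prescribed history $Y$, which is ignored if $J$ has no arrow towards the root. Let $m^s_{x,\omega}(X|Y)$ be the law of the root history, averaged over the fresh noise only. We leave $J$ out of the notation. This law is causal, its values are cone functions of depth $s$, and
\begin{equation}
m^s_{x,\omega}(X|Y)=\sum_{X_1,\dots,X_k}\Phi(X|Y,X_1,\dots,X_k)\prod_{l=1}^km^{s-1}_{x_l,\omega\setminus x}(X_l|X).
\label{eq:recursion}
\end{equation}
Here $\partial x=\{x_1,\dots,x_k\}$, $\omega\setminus x$ is the network without $x$, and $\Phi$ is the weight \eqref{eq:law} of the two replicas given the shared noise at $x$.

Let $\bar m^s$ be the average of $m^s_{x,\omega}$ over networks with $N-t+s$ vertices, and let $m^s_\infty$ be the corresponding average on the Poisson tree. We compare them by
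\begin{equation}
\delta_s=\sup_{J,\,b}\ \frac12\sum_{X,Y}\big|\bar m^s(X|Y)-m^s_\infty(X|Y)\big|\,b(Y|X),
\end{equation}
where $b$ ranges over causal laws. Clearly $\delta_0=0$.

Fix $s\ge1$, $J$ and $b$. In \eqref{eq:recursion}, condition on the mark of $x$, on $k$, and on the marks of the $k$ links, listed in random order. Then $x_1,\dots,x_k$ is a uniform list of distinct vertices, independent of $\omega\setminus x$. The event $k>L^7$ has probability at most $1/N$, and we set it aside. We pass to the Poisson tree in three steps.

\emph{Factorizing the average.} Replace the $k$ messages by their averages $\bar m^{s-1}$, in the order $l=1,\dots,k$. At stage $l$ we may take $x_l$ independent of $x_{l+1},\dots,x_k$, at a cost of at most $2k/N$ in total variation. Fix $(X,Y,X_l)$ and put
\[
f=m^{s-1}_{x_l,\omega\setminus x}(X_l|X),\qquad
g=b(Y|X)\sum_{\{X_j\}_{j\neq l}}\Phi(X|Y,X_1,\dots,X_k)\prod_{j<l}\bar m^{s-1}(X_j|X)\prod_{j>l}m^{s-1}_{x_j,\omega\setminus x}(X_j|X).
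\]
The number $g$ is the probability of $(X,Y)$ when $X_l$ is imposed, so it lies in $[0,1]$ and is a cone function of $x_{l+1},\dots,x_k$. The probability of the triple $(X,Y,X_l)$ is $\E[fg]$ before the replacement and $\E f\,\E g$ after it. There are at most $q^{6(t+1)}\le e^{CL^2}$ triples. By Proposition~\ref{prop:cones} the total variation distance is
\begin{equation}
\sum_{X,Y,X_l}\big(\E f\,\E g-\E[fg]\big)_+\le\eta_{s-1}+3e^{CL^2-L^3}\le2\eta_{s-1}.
\end{equation}
This is the only place where the number of spin states enters.

\emph{Replacing the messages.} Next replace the factors $\bar m^{s-1}$ by $m^{s-1}_\infty$, one at a time. Seen from $x_l$, the rest of the system is a causal law of $X$ given $X_l$. Each replacement therefore costs at most $\delta_{s-1}$.

\emph{Replacing the degree.} The degree $k$ has the law $\Bin(N-t+s-1,p)$. Its mean is at most $c$, and its total variation distance from Poisson$(c)$ is at most $Np^2+(t+1)p\le CL/N$.

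After these steps \eqref{eq:recursion} has become the recursion for $m^s_\infty$. Averaging the costs over $k$ we find
\begin{equation}
\delta_s\le c\,\delta_{s-1}+C\eta_s,\qquad\text{and hence}\qquad\delta_t\le CL^{34}c^t/N .
\label{eq:delta}
\end{equation}
This leads to the main result.

\begin{theorem}\label{thm:main}
For every $c>1$ there is a constant $C$ with the following property. For every network ensemble and evolution law of Sec.~\ref{sec:model}, every $t\ge0$ and every set $A$ of single-spin histories up to time $t$, each of the quantities
\begin{equation}
\big|\E P_i(A)-\mu_t(A)\big|,\qquad
\E\big[(P_i(A)-P_i^{\cav}(A))^2\big],\qquad
\E\Big[\Big(\frac1N\sum_{j}\one_{X_j\in A}-\mu_t(A)\Big)^2\Big]
\label{eq:three}
\end{equation}
is at most $C(\log qN)^{34}c^t/N$. The averages are over the network and, in the third quantity, over one run of the true dynamics.
\end{theorem}

\begin{proof}
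The first bound follows from \eqref{eq:saw} and \eqref{eq:delta} with shared noise.

For the second, consider the event that both replicas have their root history in $A$. Take the noises shared and shared, shared and fresh, or fresh and fresh. Up to $\PP(\mathcal E)$, the event has probability $\E[P_i(A)^2]$, $\E[P_i(A)P_i^{\cav}(A)]$ or $\E[P_i^{\cav}(A)^2]$ respectively. By \eqref{eq:delta} all three probabilities are within $\delta_t$ of the same number, the probability on the Poisson tree. Expanding the square gives the bound $4\delta_t+4\PP(\mathcal E)$.

For the third, let $f_j$ indicate that the root history of the tree at $j$, with shared noise, lies in $A$. Put $\bar f=N^{-1}\sum_jf_j$. Proposition~\ref{prop:cones}, applied to $f$ and $1-f$ at two independent roots, reads $\E[\bar f(1-\bar f)]\ge(1-\eta_t)\E\bar f\,(1-\E\bar f)-3e^{-L^3}$. So $\bar f$ has variance at most $2\eta_t$. Its mean is within $\delta_t$ of $\mu_t(A)$, and $f_j$ differs from $\one_{X_j\in A}$ with probability at most $\PP(\mathcal E)$.
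\end{proof}

For fixed $q$, the equations are thus asymptotically exact for all $t\le\log_cN-35\log_c\log N$, both for the ensemble and at almost all sites of a single network. The same holds for the closure of any order $n\ge t$.

\section{Results for two specific laws}
\label{sec:examples}

Both examples use an event that is too rare to be sure of occurring in the network, but occurs on the much larger tree of walks. Let $B_r$ be the number of vertices in the cone of depth $r$ of $i$. Let $\mathcal N_r\ge B_r$ be the number of non-backtracking walks of length at most $r$ from $i$, against the arrows. We claim that for large $N$
\begin{equation}
\E\big[(1-a)^{B_r}-(1-a)^{\mathcal N_r}\big]\ge\kappa
\qquad\text{if}\quad 6c^{-r}\le a\le1/N\quad\text{and}\quad r\le(\log N)^2 .
\label{eq:rare}
\end{equation}

To see this, let $W\le\mathcal N_r$ count the self-avoiding walks of length exactly $r$. Then $\frac23c^r\le\E W\le c^r$. Fix one such walk. A second walk shares with it an initial stretch of $j\ge0$ links and $l\ge0$ further maximal stretches, with $m\ge j$ common pairs in all. Each further stretch is specified by two positions, a length and a direction, which leaves at most $2r^3$ choices. The second walk then has $r-m-l$ free vertices and needs arrows on $r-m$ new pairs. Hence
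\[
\E W^2\le\E W\sum_{j,l\ge0}c^{r-j}(2r^3/N)^l\le Cc^{2r}.
\]
By the Paley--Zygmund inequality, $W\ge c^r/3$ with probability at least $\kappa$. On this event $(1-a)^{\mathcal N_r}\le e^{-2}$, while always $(1-a)^{B_r}\ge(1-1/N)^N\ge1/4$. The difference in \eqref{eq:rare} is never negative, so the claim follows.

\subsection{A case study: binary spreading with any connectivity symmetry}

Let a spin become $+1$ if it or one of its in-neighbours was $+1$ at the previous time, and let it stay $-1$ otherwise. Initially each spin is $+1$ with probability $a$. For $A=\{\s^t=-1\}$ we have
\begin{equation}
P_i(A)=(1-a)^{B_t},\qquad P_i^{\cav}(A)=(1-a)^{\mathcal N_t},\qquad\mu_t(A)=\E(1-a)^Z,
\label{eq:spread}
\end{equation}
where $Z$ is the number of nodes of the Poisson tree up to depth $t$.

For this law the exact messages are Markov processes of order one. If $\s_i^{s-1}=+1$ the spin stays $+1$. If $\s_i^{s-1}=-1$ its whole past is $-1$, and on a given link the probability of a flip depends only on $s$ and $\s_j^{s-1}$. By induction in time the projection changes nothing, so $P_i^{(n)}=P_i^{\cav}$ for every $n\ge1$.

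\begin{theorem}\label{thm:binary}
Take any network ensemble of Sec.~\ref{sec:model} with $N\ge C$, and the spreading law.

(i) If $a=1/N$ and $c^t\ge6N$, then $\E[P_i(A)-P_i^{(n)}(A)]\ge\kappa$ for every order $n\ge1$.

(ii) If $a=c^{-t}$ and $C\le c^t\le N/C$, then $\E P_i(A)-\mu_t(A)\ge\kappa c^t/N$.
\end{theorem}

\begin{proof}
For (i), use the proof of \eqref{eq:rare} with $r=\lceil\log_c6N\rceil$, together with $\mathcal N_t\ge\mathcal N_r$ and $B_t\le N$.

For (ii), put $c'=-N\log(1-p)=c+O(1/N)$. In a breadth-first search of the cone, the new in-neighbours of a vertex can be generated by drawing a Poisson$(c')$ number of uniform vertices and discarding those already seen. Let $Z'$ be the number of nodes of a Poisson$(c')$ tree up to depth $t$, and give these nodes independent uniform labels in $\{1,\dots,N\}$. We can thus arrange that $B_t$ is at most the number of distinct labels. Given $Z'=z\le N$, this number has mean $N[1-(1-1/N)^z]\le z-z(z-1)/(3N)$. Jensen's inequality gives
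\[
\E(1-a)^{B_t}\ge\E\Big[(1-a)^{Z'}\Big(1+\frac{aZ'(Z'-1)}{3N}\,\one_{Z'\le N}\Big)\Big].
\]
We have $\E Z'\ge c^t$ and $\E Z'^2\le Cc^{2t}$. So $Z'$ lies between $c^t/2$ and a constant multiple of $c^t$ with probability at least $\kappa$, and the right side exceeds $\E(1-a)^{Z'}$ by at least $\kappa c^t/N$. Coupling the trees so that $Z\le Z'$ gives $\E(1-a)^Z-\E(1-a)^{Z'}\le a\,\E(Z'-Z)\le Ct/N$. This is less than half of $\kappa c^t/N$ when $c^t$ is large enough.
\end{proof}

Part (ii) shows that the bound on the first quantity in \eqref{eq:three} is optimal up to the power of the logarithm.

\subsection{A law that does not depend on the size of the network}

The initial density above was tuned to $N$ or $t$. On a fully symmetric network the dynamics can produce the rare events by itself. We add dying pacemakers to the three-colour cyclic automaton. The idea of analysing that automaton through a propagating maximum is due to Gravner, Lyu and Sivakoff \cite{Gravner}.

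A spin consists of a colour in $\mathbb Z_3$ and an activity bit. All spins start active with colour $0$. At each step an active spin stays active with probability $\alpha$, and otherwise becomes inactive for good. The colour then advances by one if the spin is still active, or if some neighbour had the next colour. Let $A_s$ be the event that the colour changes at step $s$.

\begin{theorem}\label{thm:fixed}
Let the network be fully symmetric, let $\delta>0$ and put $\alpha=c^{-2/\delta}$. There is $\kappa'=\kappa'(c,\delta)>0$ such that for every large $N$ some time $s\le(1+\delta)\log_cN$ satisfies
\[
\E\big[P_i^{\cav}(A_s)-P_i(A_s)\big]\ge\kappa' .
\]
\end{theorem}

\begin{proof}
Let $\ell_x$ be the number of steps that $x$ survives as active, so that $\PP(\ell_x\ge k)=\alpha^k$. On any undirected graph, the number of colour changes of $i$ up to time $s$ is
\begin{equation}
H_i(s)=\max_x\ \min\{\ell_x,\ s-\mathrm{dist}(x,i)\}.
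\label{eq:height}
\end{equation}
Indeed, the right side vanishes at $s=0$, grows by $0$ or $1$ per step, and differs by at most $1$ between neighbours. It also satisfies
\[
H_i(s+1)=\max\big\{\min(\ell_i,s+1),\ \max_{j\in\partial i}H_j(s)\big\}.
\]
It therefore grows exactly when $\ell_i\ge s+1$ or some neighbour has $H_j(s)=H_i(s)+1$. Because $|H_j-H_i|\le1$, the last condition can be read modulo $3$. This is the update rule, which proves \eqref{eq:height}.

Put $t=\lfloor(1+\delta)\log_cN\rfloor$. By \eqref{eq:height}, $H_i(t)<k$ means that no vertex within distance $t-k$ has $\ell_x\ge k$. Computing the mean of $H_i(t)$ on the network and on the tree of walks gives
\[
\sum_{s=1}^t\big[P_i^{\cav}(A_s)-P_i(A_s)\big]=\sum_{k=1}^t\big[(1-\alpha^k)^{B_{t-k}}-(1-\alpha^k)^{\mathcal N_{t-k}}\big].
\]
Every term on the right is non-negative. Inequality \eqref{eq:rare} applies to those with
\[
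\frac\delta2\log_cN\le k\le\frac{\delta}{2+\delta}\,(t-\log_c6).
\]
Since $(1+\delta)/(2+\delta)>1/2$, these make up a fraction of the $t$ terms that is bounded below in terms of $\delta$. Some term on the left therefore has mean at least $\kappa'$.
\end{proof}

By Theorem~\ref{thm:main} this time $s$ is at least $\log_cN-O(\log\log N)$.

\section{The order of the closure}

Inside the horizon a closure of order $n\ge t$ is accurate for every law. If time-dependent laws are allowed, the order cannot be reduced by more than two. The obstruction is a spin that remembers its own value. Such self-interactions are known to prevent marginalization over time even on fully asymmetric networks \cite{Hurry}.

\begin{proposition}
For every $t\ge4$ there is a binary time-dependent law, with three-valued fields, such that for any connectivity symmetry, all $N\ge C$ and all $1\le n\le t-3$, the closure of order $n$ misses the magnetization $\langle\s_i^t\rangle$ by $1$ with probability at least $\kappa$.
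\end{proposition}

\begin{proof}
Take fields uniform on $\{1,2,3\}$ and uniform initial spins. A vertex with field $2$ and exactly one in-neighbour of field $1$ copies that neighbour at times $1$ and $t-1$, and is $+1$ at the times in between. A vertex with field $3$ and exactly one in-neighbour of field $2$ copies that neighbour at time $2$, and multiplies its own spin by that neighbour's at time $t$. In all other cases a spin keeps its value.

With probability at least $\kappa$, the vertex $i$ ends a chain $k\to j\to i$ of this kind, with fields $1,2,3$. Then $\s_i^t=\s_j^1\s_j^{t-1}=(\s_k^0)^2=1$. In the closure, the kernel $T_{j\to i}$ at time $t-1$ is conditioned only on times between $2$ and $t-2$. At these times $\s_j$ is constant and $\s_i$ is uniform noise, so neither carries information on $\s_k^0$. The kernel makes $\s_j^{t-1}$ uniform and independent of $\s_j^1$, and the predicted magnetization is $0$.
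\end{proof}

For binary spins and large $N$, the scheme of \cite{DFA} is thus accurate for all laws of Sec.~\ref{sec:model} at once if $n\ge t$ and $c^t\le N/(\log N)^{35}$. It is not if $n\le t-3$ or $c^t\ge6N$. Inside this horizon an unclosed message has $O(4^t)=O(N^{\log_c4})$ entries, which is polynomial in the size of the network.

These statements concern guarantees that hold for every law. A particular model, such as the kinetic Ising ferromagnet, may be well described for much longer and by a much smaller $n$. The power of the logarithm in Theorem~\ref{thm:main} has not been optimized, and the bound says nothing at the size $N=5000$ simulated in \cite{DFA}. We have not treated correlated initial conditions, and we do not know whether Theorem~\ref{thm:fixed} has an analogue on fully asymmetric networks.

\end{document}
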